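# The Best Worst-Case Sharing Incentive under Pareto Optimality and Strategy-Proofness in Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much fairness an efficient and truthful scheduler can offer in mobile edge computing (MEC) with multiple access points (APs). Meskar and Liang showed that Pareto Optimality (PO) and Strategy-Proofness (SP) cannot be combined with either Envy-Freeness (EF) or Sharing Incentive (SI). Their counterexamples contain no computing resource. We keep their model of divisible tasks and non-wasteful allocation, and assume at least one computing resource and positive demands. The first impossibility then disappears: a linear-programming rule satisfies PO, EF, and SP. The second remains, and we determine its extent. If CPU demand per unit of bandwidth ranges over a factor $\kappa$, the rule gives each of $n$ users at least the fraction $n/(1+(n-1)\kappa)$ of its equal-division utility. For every $n\ge2$ and $\kappa>1$, no rule satisfying PO and SP guarantees a larger fraction for all numbers of APs. This bound assumes no symmetry, continuity, or non-bossiness. For rules that also satisfy EF, two APs of suitable bandwidths already force the bound. With more APs, they obey it even when each user's channel quality differs arbitrarily little between APs.

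## 1 INTRODUCTION

An MEC user uploads its tasks over shared wireless links and runs them on servers at the APs. A task needs the same CPU and memory wherever it runs, but the bandwidth it needs depends on the user's channel to the chosen AP. Allocation rules for such systems are usually judged by four properties [5, 10]:

- *Pareto Optimality (PO)*: no user can be given more tasks unless another loses some.
- *Envy-Freeness (EF)*: nobody could run more tasks with another user's resources.
- *Sharing Incentive (SI)*: everybody does at least as well as under equal division.
- *Strategy-Proofness (SP)*: a false demand report never helps.

Meskar and Liang [10] introduced the multi-AP model. They proved that PO+EF+SP and PO+SI+SP are both unattainable, and proposed Maximum Task Product (MTP), which gives up SP.

Their proofs use environments in which bandwidth is the only resource. This removes an important feature of the model. A non-wasteful rule hands out exactly the computing resources that the allocated tasks need. A user who pretends to have a poor channel may obtain more bandwidth per task, but it lacks the CPU to exploit it. The same holds for a user who takes the bundle of someone with a poor channel. Thus the incentive and envy constraints both weaken once tasks need computation, even when the servers are far from full.

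We ask how far the two impossibility theorems extend when there is a computing resource and demands are positive. Let $\kappa$ be the factor by which CPU demand per unit of bandwidth can vary over users and APs. Call the fraction of equal-division utility that a rule guarantees its *sharing ratio*, and put

$$\theta^*=\frac{n}{1+(n-1)\kappa}.$$

We prove the following for every number of users $n\ge2$.

- PO, EF, and SP are compatible. A rule that we call Worst-Channel Task Fairness (WCTF) satisfies all three and has sharing ratio at least $\theta^*$ (Theorems 4 and 5).
- For suitable bandwidths, no rule with these three properties exceeds $\theta^*$. Two APs suffice. With enough APs, the bound holds even if each user's channel quality varies by only a factor $1+\epsilon$ (Theorem 1). With no such variation, ratio 1 is attainable.
- Giving up EF does not improve the worst case. On $m$ APs with equal, scarce bandwidth, every rule satisfying PO and SP has sharing ratio at most $\theta^*(1+O(n^2\kappa^2/m))$ (Theorem 2). This is our main result.
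- If demands are unrestricted and there are at least two APs, every rule satisfying PO and SP has sharing ratio zero (Theorem 3).

Sec. 2 reviews earlier work and Sec. 3 sets up the model. Sec. 4 shows by example why existing results do not settle the question. Sec. 5 proves the impossibility results and then analyzes WCTF. Sec. 6 concludes.

## 2 RELATED WORK

When demands do not depend on where a task runs, all four properties are compatible. Dominant Resource Fairness achieves them on one server [5], Task Share Fairness (TSF) on heterogeneous servers [18], and an extension of TSF on servers behind a single link [11]. Nicolò [14] and Li and Xue [8] developed efficient, strategy-proof rules for Leontief preferences. WCTF is an egalitarian rule of this family, and its analysis follows the usual argument. What it adds is a benchmark that ignores the reported channels. Lou and Luo [9] recently studied the welfare cost of SP on one server, where SI is attainable exactly.

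When bandwidth is the only resource, utilities are linear, and results stronger than those of [10] are known. Schummer [15] showed that PO and SP force dictatorship for two users. Cho and Thomson [3] showed that they exclude equal treatment of equals for $n$ users. On classical and quasi-linear domains, PO and SP exclude any minimum consumption guarantee [6, 13, 16]. These results do not transfer to MEC with a computing resource. Indeed, for bounded $\kappa$, WCTF violates each of their conclusions.

Other work relaxes PO or SP. The Partial Allocation mechanism is truthful but discards resources [4]. For linear utilities, maximizing the Nash product limits the gain from lying to a factor of 2 [1, 2]. For heterogeneous GPUs, Mo *et al.* [12] equalize normalized throughput to deter overstated speedups, which is close in spirit to WCTF. They also report qualitative conflicts between efficiency, SP, and fairness. We know of no earlier tight bound on the fraction of SI that is compatible with exact PO and SP in MEC.

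Lemma 3 below adapts the alternating-sum argument used to show that Groves mechanisms cannot balance the budget [7, 17]. Changing one user's report at a time, as in Theorem 1, is also a standard technique. The main new step is the recurrence in Theorem 2, which carries the alternating-sum identity beyond the range in which it can be proved directly.

## 3 SYSTEM MODEL AND ALLOCATION PROPERTIES

We use the model of [10]. There is a set $\mathcal J=\{1,\dots,n\}$ of users, with $n\ge2$, and a set $\mathcal E$ of $m$ APs. AP $e$ has a link of normalized capacity 1 and a nonempty set $\mathcal S_e$ of servers. Server $s\in\mathcal S_e$ has capacity $c_{e,s,r}>0$ of each computing resource $r\in\mathcal R$. A task of user $j$ needs $d_{j,r}$ of resource $r$ and, if run at AP $e$, a share $d^{\rm BW}_{j,e}$ of its link. Tasks are divisible.

**Throughout, $\mathcal R$ contains at least one resource, called CPU, and all demands are positive and finite.**

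With a bundle $\boldsymbol A$, user $j$ can execute

$$u_j(\boldsymbol A)=\sum_{e\in\mathcal E}\min\Big\{\frac{A^{\rm BW}_e}{d^{\rm BW}_{j,e}},\ \sum_{s\in\mathcal S_e}\min_{r\in\mathcal R}\frac{A_{e,s,r}}{d_{j,r}}\Big\}\tag{1}$$

tasks. A task allocation $(x_{j,e,s})\ge0$ is feasible if

$$\sum_j x_{j,e,s}\,d_{j,r}\le c_{e,s,r}\quad\text{and}\quad\sum_j\sum_{s\in\mathcal S_e} x_{j,e,s}\,d^{\rm BW}_{j,e}\le1\tag{2}$$

for all APs, servers, and resources. We write $x_j=\sum_{e,s}x_{j,e,s}$.

**Definition 1 (Allocation Rule).** A rule maps reported demands to a feasible task allocation. As in [10], rules are *non-wasteful*: each user receives exactly the resources that its allocated tasks need according to its report.

Suppose a bundle was built for demand $\mathbf d'$, with $x'_e$ tasks at AP $e$. By (1), a user with demand $\mathbf d$ can use it to execute

$$\sum_{e}x'_e\min\Big\{\frac{d'^{\rm BW}_e}{d^{\rm BW}_e},\ \min_r\frac{d'_r}{d_r}\Big\}\tag{3}$$

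tasks.

**Definition 2 (PO, EF, and SP).** A rule satisfies PO if no feasible allocation gives every user at least as many tasks and some user more. It satisfies EF if no user values another's bundle above its own. It satisfies SP if no user can raise its true utility by misreporting. It is *group strategy-proof* if no coalition can misreport so that one member gains and none loses.

Let $\psi_j$ be the utility of user $j$ for the whole system:

$$\psi_j=\sum_e\min\Big\{\frac1{d^{\rm BW}_{j,e}},\ \sum_{s\in\mathcal S_e}\min_r\frac{c_{e,s,r}}{d_{j,r}}\Big\}.$$

Dividing every link and server equally gives it $\psi_j/n$.

**Definition 3 (Sharing Ratio).** The sharing ratio of a rule on a domain of demands is the infimum of $nx_j/\psi_j$ over all users and all profiles in the domain.

The ratio is at most 1, as profiles of identical users show. SI means that it equals 1.

To describe the domain, let $b_e>0$ be the physical bandwidth of AP $e$. The *yield* of user $j$ at AP $e$ is

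$$v_{j,e}=\frac{d_{j,\rm CPU}}{b_e\,d^{\rm BW}_{j,e}},$$

the amount of CPU that it keeps busy with one unit of bandwidth. We choose the unit of bandwidth so that the smallest possible yield is 1.

**Definition 4 (Demand Domain).** For $1\le\sigma\le\kappa$, the domain $\mathcal D(\mathbf b,\kappa,\sigma)$ consists of all demands with $1\le v_{j,e}\le\kappa$ and $v_{j,e}\le\sigma v_{j,e'}$ for all $j,e,e'$. True demands and reports both lie in the domain.

Thus $\kappa$ bounds the overall range of yields, and $\sigma$ bounds the variation of one user's channel quality between APs.

**Link-limited users.** Call $\mathbf b$ *scarce* if $\kappa b_e\le\sum_{s}\min_r c_{e,s,r}$ for every $e$. Whatever the servers are, any bandwidth vector becomes scarce when scaled down. Our impossibility proofs use scarce $\mathbf b$ and users with $d_{j,r}=1$ for all $r$. Such a user is described by its yield vector, or *type*, which lies in the convex set

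$$V=\{v\in[1,\kappa]^m: v_e\le\sigma v_{e'}\text{ for all }e,e'\}.$$

Let $a_{j,e}$ be the physical bandwidth given to user $j$ at AP $e$. We say that $j$ *uses* $e$ if $a_{j,e}>0$. By scarcity, every $a\ge0$ with $\sum_j a_{j,e}\le b_e$ is feasible, and $x_j=\sum_e a_{j,e}v_{j,e}$. By (3), a bundle with bandwidths $(a_e)$ built for type $v'$ is worth

$$\sum_e a_e\min\{v_e,v'_e\}\tag{4}$$

to type $v$.

For $S\subseteq\mathcal E$, write $b(S)=\sum_{e\in S}b_e$ and $v(S)=\sum_{e\in S}b_ev_e$. Then $\psi_j=v_j(\mathcal E)$. These formulas are homogeneous in $(a,\mathbf b)$, so we may rescale bandwidths and task counts by a common constant when computing with them.

## 4 LIMITS OF EXISTING RESULTS

Consider two link-limited users and two APs with $\mathbf b=(1,2)$ and $\kappa=\sigma=2$. User 2 has type $(1,1)$.

### 4.1 The Link-Only Model

Let user 1 have type $(2,2)$. Give AP 1 to user 1 and AP 2 to user 2, so that each executes 2 tasks. With no computing resource, user 1 could execute 4 tasks with the other bundle, and would envy user 2. Here that bundle contains CPU for only 2 tasks, so the allocation is envy-free. It still violates SI, since equal division gives user 1 three tasks. The proof of Theorem 1 shows that every rule satisfying PO, EF, and SP must give user 1 exactly 2 tasks at this profile.

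### 4.2 MTP and TSF

The computing resource does not make the known rules truthful. MTP maximizes $x_1x_2$, and TSF maximizes the common value of $x_j/\psi_j$. Let user 1 have type $(2,1)$ and report $(2,3/2)$. Under both rules it keeps all of AP 1. Its bandwidth at AP 2 rises from $0$ to $1/3$ under MTP, and from $2/7$ to $8/19$ under TSF. By (4), both lies are profitable.

## 5 THE OPTIMAL SHARING RATIO

### 5.1 Impossibility Results

We begin with three lemmas. Each concerns link-limited users and an arbitrary rule satisfying PO and SP. When the other types are fixed, $x_j(v)$ denotes the number of tasks of user $j$ when it has and reports type $v$.

**Lemma 1.**

*(a) Every link is fully allocated. If user $i$ uses $e$ and user $j$ uses $e'$, then $v_{i,e}/v_{i,e'}\ge v_{j,e}/v_{j,e'}$.*

*(b) With the other types fixed, $x_j(v)$ is nondecreasing and continuous in $v$.*

*(c) With the other types fixed, if $v$ and $v'$ agree at every AP that $j$ uses under either report, then $x_j(v)=x_j(v')$.*

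*Proof.* (a) Idle bandwidth would benefit any user. If the inequality fails, let $i$ give $j$ a small amount $\epsilon$ of link $e$ in return for $\epsilon v_{i,e}/v_{i,e'}$ of link $e'$. Then $i$ loses nothing and $j$ gains, contradicting PO.

(b) Let $(a'_e)$ be the bandwidths that $j$ obtains by reporting $v'$. By SP and (4),

$$x_j(v)\ge\sum_e a'_e\min\{v_e,v'_e\}\ge x_j(v')-b(\mathcal E)\max_e\,(v'_e-v_e)^+.$$

This holds for all $v,v'\in V$, which gives both claims.

(c) Apply the first inequality above in both directions. □

The next lemma shows that a user with a comparative advantage on a set of APs can secure all of that set by a suitable report.

**Lemma 2.** *Fix the types of all users other than $j$. Let $w\in V$ and $S\subseteq\mathcal E$ satisfy*

$$w_e/w_{e'}\ge v_{i,e}/v_{i,e'}\qquad\text{for all } i\ne j,\ e\in S,\ e'\notin S.$$

*Let $\lambda>1$, and suppose that the type $w^-$ obtained by dividing $w$ by $\lambda$ outside $S$ lies in $V$. If $x_j(w)>w(S)$, then*

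$$x_j(w^-)\ge w(S)+\frac{x_j(w)-w(S)}{\lambda}.$$

*Proof.* For $z\in(1/\lambda,1)$, let $w^z$ be $w$ multiplied by $z$ outside $S$. It lies in $V$ by convexity. For $z$ near 1, Lemma 1(b) gives $x_j(w^z)>w(S)$, so $j$ uses some $e'\notin S$.

We have $w^z_e/w^z_{e'}>v_{i,e}/v_{i,e'}$ for all $e\in S$ and $i\neq j$. Hence, by Lemma 1(a), user $j$ holds all the bandwidth of $S$. By (4), type $w^-$ obtains $w(S)+(x_j(w^z)-w(S))/(\lambda z)$ tasks by reporting $w^z$. Apply SP and let $z\to1$. □

The third lemma relates $n$ different profiles, in each of which one user alone has improved channels on a set $T$.

**Lemma 3.** *Let $\mathbf v$ be a profile, $T\subseteq\mathcal E$, $\lambda>1$, and $t_1,\dots,t_n>0$. Suppose that $v_{j,e}\ge t_j$ for all $j$ and $e$, with equality for $e\in T$. For $\mathbf z\in[1,\lambda]^n$, obtain $\mathbf v(\mathbf z)$ by multiplying the yields of each user $j$ on $T$ by $z_j$.*

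*Suppose that every $\mathbf v(\mathbf z)$ lies in $V^n$, and that at each of these profiles every user $j$ uses some $e'\notin T$ with $v_{j,e'}=t_j$. Let $\mathbf v^{(j)}$ be the profile with $z_j=\lambda$ and $z_i=1$ for $i\ne j$. Then*

$$\sum_j\frac{x_j(\mathbf v^{(j)})}{t_j}=W+(\lambda-1)\,b(T),\qquad\text{where } W=\sum_e b_e\max_i\frac{v_{i,e}}{t_i}.$$

*Proof.* Fix $\mathbf z$, and let $\bar v_{j,e}$ be the yield of user $j$ at $e$ in $\mathbf v(\mathbf z)$, divided by $t_j$. Suppose $i$ uses $e$. For any user $j$, choose an AP $e'$ that $j$ uses with $\bar v_{j,e'}=1$. Lemma 1(a) gives

$$\bar v_{i,e}\ge\bar v_{i,e}/\bar v_{i,e'}\ge\bar v_{j,e}.$$

So each link goes entirely to users with the highest normalized yield on it, and

$$\sum_j x_j(\mathbf v(\mathbf z))/t_j=W+\big(\max_i z_i-1\big)\,b(T).\tag{5}$$

For $Q\subseteq\mathcal J$, let $M_j(Q)$ be the value of $x_j/t_j$ when $z_i=\lambda$ for $i\in Q$ and $z_i=1$ otherwise. Let $Q$ be nonempty and $j\notin Q$, and raise $z_j$ from 1 to $\lambda$. While $z_j<\lambda$, user $j$ uses no AP in $T$. Lemma 1(c) and continuity therefore give $M_j(Q\cup\{j\})=M_j(Q)$. Consequently,

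$$\sum_{Q\subseteq\mathcal J}(-1)^{|Q|}M_j(Q)=M_j(\emptyset)-M_j(\{j\}).$$

Sum this over $j$. By (5), the left side becomes $-(\lambda-1)b(T)$ and the right side becomes $W-\sum_jM_j(\{j\})$. □

We first treat envy-free rules, for which finitely many APs give the exact bound.

**Theorem 1.** *Let $n\ge2$, $1<\sigma\le\kappa$, and $m\ge1+\lceil\log\kappa/\log\sigma\rceil$. For any servers at the $m$ APs, there are bandwidths $\mathbf b$ such that every rule satisfying PO, EF, and SP on $\mathcal D(\mathbf b,\kappa,\sigma)$ has sharing ratio at most $\theta^*$. In particular, two APs suffice when $\sigma=\kappa$.*

*Proof.* Let $L=\lceil\log\kappa/\log\sigma\rceil$ and $\lambda=\kappa^{1/L}\le\sigma$.

**Construction.** Represent the total bandwidth by a circle of length $n-1+1/\kappa$. We define functions $q^L,\dots,q^0$ on the circle so that $q^k$ has integral $n-1+\lambda^{-k}$. Start with $q^L\equiv1$.

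Given $q^{k+1}$, take a half-open arc $S_k$ on which $q^{k+1}$ has integral $\lambda^{-k-1}$. The first arc starts anywhere, and each later arc starts where the previous one ended, running in the same direction. Obtain $q^k$ by multiplying $q^{k+1}$ by $\lambda$ on $S_k$.

The arcs have at most $L+1$ distinct endpoints. Cut the circle at these points, and at further points if needed, into $m$ pieces. The pieces are the APs. Their lengths are the bandwidths, up to a common factor that makes them scarce. Each $q^k$ is now a yield vector, with

$$q^k(S_k)=\lambda^{-k},\qquad q^k(\mathcal E\setminus S_k)=n-1\qquad(k<L).\tag{6}$$

Put $p^k=\lambda^kq^k$. Then $p^{k+1}$ equals $p^k$ on $S_k$ and $\lambda p^k$ elsewhere. Hence $1\le q^k\le p^k\le p^L\equiv\kappa$. Since the arcs are consecutive, at every stage the numbers of arcs covering any two points differ by at most one. So the entries of $q^k$ are within a factor $\lambda$ of each other, and $p^k,q^k\in V$.

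**Claim.** At the profile $(p^k,q^k,\dots,q^k)$, every user executes exactly one task.

We use induction on $k$, together with the following consequence of EF and (4):

$$v_i\ge v_j\text{ at every AP}\quad\Longrightarrow\quad x_i\ge x_j.\tag{7}$$

For $k=0$, the users are identical and $q^0(\mathcal E)=n$, so the claim holds. Assume it for some $k<L$.

*Step 1: users $2,\dots,n$ move to $q^{k+1}$.* Let $P_j$ be the profile in which user 1 has type $p^k$, users $2,\dots,j$ have type $q^{k+1}$, and the rest have type $q^k$. Everybody executes one task at $P_1$. Suppose the same holds at $P_{j-1}$, where $2\le j\le n$.

Starting from $P_{j-1}$, multiply the yields of user $j$ on $S_k$ by $z\in[1/\lambda,1)$. Lemma 1(b) gives $x_j\le1$. By (7), each of users $2,\dots,j$ then executes at most one task.

Suppose $j$ uses an AP in $S_k$. By Lemma 1(a), no user of type $p^k$ or $q^k$ uses an AP outside $S_k$. Those APs then go entirely to users $2,\dots,j$, and by (6) they provide $n-1$ tasks. Counting also the tasks of $j$ on $S_k$, these users execute more than $n-1\ge j-1$ tasks, a contradiction.

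Thus $j$ uses no AP in $S_k$, for any $z\in[1/\lambda,1)$. By Lemma 1(c), $x_j$ is constant on this interval, and by continuity at $z=1$ it equals 1. So $x_j=1$ at $P_j$. Every type in $P_j$ is at least $q^{k+1}$, so (7) gives every user at least one task. Feasibility gives

$$\lambda^{-k}x_1+\sum_{i\ge2}x_i\le q^k(\mathcal E)=\lambda^{-k}+n-1.$$

Hence everybody executes exactly one task at $P_j$.

*Step 2: user 1 moves to $p^{k+1}$.* Starting from $P_n$, change the type of user 1 to $p^{k+1}$. By Lemma 1(b), $x_1\ge1$. All types are now proportional, and $p^{k+1}(S_k)=1$. If $x_1>1$, then Lemma 2 with $w=p^{k+1}$, $S=S_k$, and $w^-=p^k$ would give $x_1>1$ at $P_n$. Hence $x_1=1$.

All links are full, so

$$\lambda^{-k-1}x_1+\sum_{i\ge2}x_i=q^{k+1}(\mathcal E)=\lambda^{-k-1}+n-1.$$

By (7), users $2,\dots,n$ have equally many tasks, so each has one. This proves the claim.

At $k=L$, user 1 executes one task, while $\psi_1=\kappa(n-1+1/\kappa)=1+(n-1)\kappa$. □

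Without EF, a user may change its report, keep its own utility, and shift tasks among the others. The induction above then breaks down. Our main theorem shows that this freedom is of vanishing use when there are many APs.

**Theorem 2.** *Let $n\ge2$, $\kappa>1$, and $\Delta=(n-1)(\kappa-1)$. Suppose that the $m$ APs have equal, scarce bandwidths $\mathbf b$. Every rule satisfying PO and SP on $\mathcal D(\mathbf b,\kappa,\kappa)$ has sharing ratio at most*

$$\theta^*\Big(1+\frac{\Delta(\Delta+1)}{m}\Big).$$

*Proof.* Rescale so that $b_e=1$. Let $\theta$ be the sharing ratio and put $h=\theta m/n$. A user of constant type $\kappa$ executes at least $\kappa h$ tasks, whatever the others report. Since $n+\Delta=1+(n-1)\kappa$, we must show that

$$(n+\Delta)h\le m+\Delta(\Delta+1).\tag{8}$$

If $h\le\Delta$, this follows from $nh\le m$. Otherwise, let $N$ be the largest integer strictly below $h-\Delta$. Then $0\le N\le m$ and $N\ge h-\Delta-1$.

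**Step 1: a guarantee for each user.** Let $|S|\le N$, and suppose that all users other than $j$ have yield 1 on $S$. Apply Lemma 2 with $w\equiv\kappa$ and $\lambda=\kappa$. Its hypotheses hold because all yields are at least 1 and $x_j(w)\ge\kappa h>\kappa|S|$. Together with Lemma 1(b), it shows that

$$x_j\ge h+(\kappa-1)|S|\quad\text{whenever $j$ has yield $\kappa$ on $S$.}\tag{9}$$

**Step 2: an identity for small sets.** Write $\langle S_1,\dots,S_n\rangle$ for the profile in which each user $j$ has yield $\kappa$ on $S_j$ and yield 1 elsewhere. Let $S_1,\dots,S_n,T$ be disjoint sets of total size $N$, with $|T|=\ell\le n-1$. We apply Lemma 3 to $\langle S_1,\dots,S_n\rangle$, with $t_j=1$ and $\lambda=\kappa$.

To check its hypothesis, note that $h>N+\Delta\ge|S_j|+\kappa\ell$. So at every profile $\mathbf v(\mathbf z)$, inequality (9) gives

$$x_j\ge h+(\kappa-1)|S_j|>\kappa(|S_j|+\ell).$$

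Hence $j$ uses an AP outside $S_j\cup T$, where its yield is 1. Since $W=m+(\kappa-1)(N-\ell)$, Lemma 3 gives

$$\sum_j x_j\langle S_1,\dots,S_j\cup T,\dots,S_n\rangle=m+(\kappa-1)N.\tag{10}$$

**Step 3: extension to large sets.** For a vector $\mathbf k$ of $n$ nonnegative integers with sum $N$, let $G_j(\mathbf k)$ be the average of $x_j\langle S_1,\dots,S_n\rangle$ over all tuples of disjoint sets with $|S_i|=k_i$. Let $\mathbf 1_I$ be the indicator vector of $I\subseteq\mathcal J$, and write $\mathbf 1_j$ for $\mathbf 1_{\{j\}}$. For $0\le\ell\le N$ and a nonnegative integer vector $\mathbf k$ with sum $N-\ell$, define

$$\Phi(\mathbf k,\ell)=\sum_jG_j(\mathbf k+\ell\,\mathbf 1_j).$$

We claim that, for all such $\mathbf k$ and $\ell$,

$$\Phi(\mathbf k,\ell)=m+(\kappa-1)N.\tag{11}$$

For $\ell\le n-1$, average (10) over uniformly random disjoint sets of sizes $k_1,\dots,k_n,\ell$. By symmetry, the tuple in the $j$th term is uniform among those with sizes $\mathbf k+\ell\,\mathbf 1_j$. This gives (11).

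For $\ell\ge n$, we have the recurrence

$$\sum_{I\subseteq\mathcal J}(-1)^{|I|}\,\Phi\big(\mathbf k+\mathbf 1_I,\ \ell-|I|\big)=0.\tag{12}$$

To verify it, fix $j$ and pair each $I\not\ni j$ with $I\cup\{j\}$. Both sets contribute $G_j(\mathbf k+\mathbf 1_I+(\ell-|I|)\mathbf 1_j)$, with opposite signs.

By induction on $\ell$, every value of $\Phi$ in (12) with $I\neq\emptyset$ equals $m+(\kappa-1)N$. The signs of these terms sum to $-1$. So the term with $I=\emptyset$ has the same value, which proves (11).

**Step 4: the bound.** Take $\mathbf k=\mathbf 0$ and $\ell=N$. By (11) and (9),

$$m+(\kappa-1)N=\sum_jG_j(N\mathbf 1_j)\ge n\big(h+(\kappa-1)N\big).$$

Thus $nh+\Delta N\le m$. Substituting $N\ge h-\Delta-1$ gives (8). □

Theorem 2 uses many APs and large channel variation. The next bound is weaker, but it needs neither.

**Theorem 3.** *Let $n,m\ge2$, $1<\sigma\le\kappa$, and $L=\lfloor\log\kappa/\log\sigma\rfloor$. For any servers at the $m$ APs, there are bandwidths $\mathbf b$ such that every rule satisfying PO and SP on $\mathcal D(\mathbf b,\kappa,\sigma)$ has sharing ratio at most*

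$$\frac{3n\sigma}{(\sigma-1)L}.$$

*Consequently, on the domain of all positive demands, every rule satisfying PO and SP has sharing ratio zero.*

*Proof.* Let $\beta=3/((\sigma-1)L)$. The bound is trivial if $\beta\ge1$. Otherwise, choose scarce bandwidths, rescaled to total 1, in which some AP $e_1$ has bandwidth $\beta$. Suppose that the sharing ratio is $\theta>n\sigma\beta$.

For $\mathbf k\in\{0,\dots,L\}^n$, let $\phi_j(\mathbf k)$ be the total bandwidth of user $j$ when each user $i$ has constant type $t_i=\sigma^{k_i}$. Then $\sum_j\phi_j(\mathbf k)=1$ and $\phi_j(\mathbf k)\ge\theta/n>\beta$.

Fix $\mathbf k\in\{0,\dots,L-1\}^n$, and apply Lemma 3 to this profile with $T=\{e_1\}$ and $\lambda=\sigma$. At every $\mathbf v(\mathbf z)$ we have $x_j\ge\theta t_j/n>\sigma\beta t_j$, so each user uses an AP outside $T$. Therefore

$$\sum_jx_j(\mathbf v^{(j)})/t_j=1+(\sigma-1)\beta.$$

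Lemma 2, with $w\equiv\sigma t_j$, $S=T$, and $\lambda=\sigma$, gives

$$x_j(\mathbf v^{(j)})/t_j\ge\phi_j(\mathbf k+\mathbf 1_j)+(\sigma-1)\beta.$$

Combining the two displays,

$$\sum_j\big(\phi_j(\mathbf k)-\phi_j(\mathbf k+\mathbf 1_j)\big)\ge(n-1)(\sigma-1)\beta=\frac{3(n-1)}L.$$

Average over $\mathbf k\in\{0,\dots,L-1\}^n$. The $j$th term telescopes in $k_j$, so its average is at most $1/L$. We obtain $n\ge3(n-1)$, which is false for $n\ge2$.

A rule defined on all positive demands restricts to every domain $\mathcal D(\mathbf b,\kappa,2)$. Letting $\kappa\to\infty$ proves the last statement. □

### 5.2 WCTF and Its Properties

We now give a rule that matches Theorems 1 and 2. For a demand $\mathbf d$, define

$$g(\mathbf d)=\sum_e\min\Big\{\frac{b_e}{d_{\rm CPU}},\ \sum_{s\in\mathcal S_e}\min_r\frac{c_{e,s,r}}{d_r}\Big\}.$$

This is the number of tasks that the user could execute alone if all its yields were 1. It does not depend on the reported bandwidth demands. WCTF returns any optimal solution of the linear program

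$$\text{maximize }\tau\quad\text{subject to (2) and}\quad x_j=\tau\,g(\mathbf d_j),\ \ j\in\mathcal J.\tag{13}$$

We call the optimal $\tau$ the *level*. The rule does not use $\kappa$ or $\sigma$.

**Theorem 4.** *With at least one computing resource, WCTF satisfies PO and EF and is group strategy-proof on the domain of all positive demands.*

*Proof.* Suppose that a feasible allocation gives every user $j$ at least $\tau g(\mathbf d_j)$ tasks, and some user $i$ more. Remove a small part of the surplus of $i$ from one server. Since demands are positive, this frees some of every resource on that server and some bandwidth at its AP. Every other user can then run additional tasks there, so a level above $\tau$ is feasible. This contradiction proves PO.

Next, take demands $\mathbf d,\mathbf d'$ and let $\rho=\min_r d'_r/d_r$. The function $g$ is nonincreasing and homogeneous of degree $-1$ in the computing demands. Since $d_r\le d'_r/\rho$ for every $r$, we have $g(\mathbf d)\ge\rho\,g(\mathbf d')$. By (3), the value to demand $\mathbf d$ of a bundle allocated to report $\mathbf d'$ at level $\tau'$ is at most

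$$\rho\,\tau'g(\mathbf d')\le\tau'g(\mathbf d).\tag{14}$$

Taking $\tau'=\tau$ proves EF.

Finally, suppose that a coalition misreports, changing the level from $\tau$ to $\tau'$, and that one member gains while none loses. By (14), $\tau'>\tau$. So every user outside the coalition also gains. The tasks that the users can actually execute with their new bundles form a feasible allocation for the true demands. It Pareto dominates the truthful outcome, contradicting PO. □

**Theorem 5.** *For any servers, any $\mathbf b$, and any $1\le\sigma\le\kappa$, WCTF has sharing ratio at least $\theta^*$ on $\mathcal D(\mathbf b,\kappa,\sigma)$.*

*Proof.* Let $\gamma_j=g(\mathbf d_j)/\psi_j$. Since $1/d^{\rm BW}_{j,e}=v_{j,e}\,b_e/d_{j,\rm CPU}$ and $1\le v_{j,e}\le\kappa$, we have $1/\kappa\le\gamma_j\le1$.

Give user $j$ the fraction $\gamma_j/\sum_i\gamma_i$ of every link and server. It can then execute $g(\mathbf d_j)/\sum_i\gamma_i$ tasks, so $\tau\ge1/\sum_i\gamma_i$. Hence

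$$\frac{x_j}{\psi_j}=\tau\gamma_j\ge\frac{\gamma_j}{\gamma_j+n-1}\ge\frac1{1+(n-1)\kappa}.\qquad\square$$

**Remark.** If $\sigma=1$, the minimum in (3) has the same value $\rho$ at every AP, and $\psi(\mathbf d)\ge\rho\,\psi(\mathbf d')$. Both proofs then work with $\psi$ in place of $g$, and with $\gamma_j=1$. The resulting rule is TSF [11, 18], and it satisfies all four properties. So under PO, EF, and SP, the best ratio that can be guaranteed over all systems is 1 when $\sigma=1$, and exactly $\theta^*$ for every $\sigma\in(1,\kappa]$.

## 6 CONCLUSION

The two impossibility theorems of [10] behave differently once tasks have positive computing demands. Under non-wasteful allocation, EF becomes compatible with PO and SP, while SI does not. For yields ranging over a factor $\kappa$, the best fraction of SI that a rule satisfying PO and SP can guarantee over all systems is exactly $n/(1+(n-1)\kappa)$. WCTF attains this fraction and is also envy-free and group strategy-proof.

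For rules without EF, our bound is tight only as the number of APs grows and only for $\sigma=\kappa$. Their exact optimum for a fixed number of APs, or for small channel variation, remains open.
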